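# THE DUAL BOUND GIVES THE DISTANCE TO A SEMI-ALGEBRAIC SET AT MOST POINTS, AT EVERY SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^n$ be a non-empty closed semi-algebraic set, possibly singular or unbounded, and let $\varepsilon>0$. We prove that $S$ is the projection of the solution set of a quadratic system with the following property. In every ball whose radius is at least $\varepsilon$ times the distance from its centre to $S$, the Lagrangian dual bound equals the squared distance to $S$ outside a fraction $\varepsilon$ of the volume. The size of the system is bounded, non-explicitly, in terms of $n$, $\varepsilon$ and the number and degrees of the polynomials defining $S$. The bound does not depend on their coefficients. In general one cannot take $\varepsilon=0$, and the auxiliary unknowns cannot be polynomials in the original ones.

**Résumé.** Soient $S$ un fermé semi-algébrique non vide et $\varepsilon>0$. Nous montrons que $S$ admet une description quadratique dont le saut de dualité, pour le calcul de la distance, est nul en dehors d'une fraction $\varepsilon$ de toute boule de rayon au moins $\varepsilon$ fois la distance de son centre à $S$. La taille de cette description est majorée indépendamment des coefficients.

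**AMS Subject Classification.** 90C46, 90C22, 14P10.

*Keywords and phrases:* distance, dual bound, duality gap, singular sets, sums of squares, real closed fields.

## 1. Introduction

Exclusion algorithms [5] locate the solutions of a polynomial system by removing balls which contain none. The largest possible radius is the Euclidean distance $d(u,S)$ from the centre $u$ to the solution set $S$. Following Shor [17], Ferrier [7] proposed to compute this distance by Lagrangian duality, after adding unknowns which make the system quadratic.

A *quadratic description* of $S\subset\mathbb R^n$ is a finite system of real equations $f_i(x,y)=0$, of degree at most two, whose solution set projects onto $S$ under $(x,y)\mapsto x$. Its *size* is the total number of unknowns and equations. Its *dual bound* is
$$m(u)=\sup_{\lambda}\ \inf_{x,y}\Big\{\|x-u\|^2+\sum_i\lambda_if_i(x,y)\Big\}.$$
This is the value of a semidefinite program, and $0\le m(u)\le d(u,S)^2$. The central problem raised in [7] is to know when the second inequality is an equality.

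Ferrier proved equality when an optimal multiplier makes the Lagrangian strictly convex, with a stability result at regular points. Cifuentes, Agarwal, Parrilo and Thomas [2] proved equality near each regular point of a quadratic variety. Their radius is proportional to a singular value of the Jacobian, so it degenerates at singularities. The region of equality is studied further in [3, 4]. Other exactness results treat one objective function at a time [11, 12], or assume smoothness and curvature [10]. By Scheiderer's counterexamples [15], some sets have no description which is exact everywhere.

We show that, for every closed semi-algebraic set, one description is exact at most points, at all scales at once. Say that $S$ has *complexity at most $q$* if it is a Boolean combination of sign conditions on at most $q$ polynomials of degree at most $q$.

**Theorem 1.1.** *For all $n,q\geq1$ and $\varepsilon>0$ there is an integer $N$ with the following property. Every non-empty closed set $S\subset\mathbb R^n$ of complexity at most $q$ has a quadratic description of size at most $N$ such that*
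$$\operatorname{vol}\{u\in B(u_0,\rho):\ m(u)\ne d(u,S)^2\}\le\varepsilon\operatorname{vol}B(u_0,\rho)$$
*for all $u_0\in\mathbb R^n$ and all $\rho>0$ with $\rho\geq\varepsilon\,d(u_0,S)$.*

In particular the estimate holds in every ball centred on $S$, however small, whatever the singularity at its centre. No condition number appears. Our proof uses compactness and gives no explicit value for $N$.

**Corollary 1.2.** *Take the description of Theorem 1.1, with $\varepsilon<1/2$.*

(i) *Draw $u$ uniformly in a ball as above. With probability at least $1-\varepsilon$, the point $u-\frac12\nabla m(u)$ is the nearest point of $S$ to $u$.*

(ii) *For every $u$, the exclusion radius $\sqrt{m(u)}$ is at least $(1-2\varepsilon)d(u,S)$.*

Neither the exceptional set nor the freedom in choosing the auxiliary unknowns can be removed.

**Proposition 1.3.** (i) *There is a closed semi-algebraic cone such that, for every quadratic description, the duality gap is positive on an open set which meets every neighbourhood of the vertex.*

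(ii) *Let $S=\{x_2^2=x_1^3\}$. If the auxiliary unknowns are polynomial functions of $x$ on the solution set, the gap is positive on a set of density $1/2$ at the origin.*

To prove the theorem we write $\|x-u\|^2-d(u,S)^2$ as a sum of squares in a tensor product of two real closed fields. This way of producing semidefinite representations is due to Scheiderer [16]; see also [8]. We split the space into directions along which $S$ hardly changes at the scale $d(u,S)$, and transverse directions, in which $u$ is generic. For the first ones we prove a Taylor formula whose remainders are controlled by sums of squares (Proposition 3.3). For the others we use convexity (Proposition 3.6). The choice of centres and the preparation of functions in Section 3 adapt ideas from Lipschitz stratification [9, 13, 14].

## 2. Dual problem and sums of squares

### 2.1. Certified sets

The sets of complexity at most $q$ form finitely many families $(S_c)$, where $c$ is the vector of coefficients. We fix one family and keep only those $c$ for which $S_c$ is closed and non-empty. Semi-algebraic functions are not assumed continuous.

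**Definition 2.1.** A semi-algebraic set $G$ of pairs $(c,u)$ is *certified* if there are finitely many semi-algebraic functions $\psi_j$ and $\chi_{ij}$ such that
$$\|x-u\|^2-d(u,S_c)^2=\sum_i\Big(\sum_j\chi_{ij}(c,u)\psi_j(c,x)\Big)^2$$
for all $(c,u)\in G$ and $x\in S_c$.

Using indicator functions, we see that a finite union of certified sets is certified.

**Lemma 2.2.** *If $G$ is certified, the sets $S_c$ have quadratic descriptions of bounded size with $m(u)=d(u,S_c)^2$ for all $(c,u)\in G$.*

*Proof.* Every semi-algebraic set is a projection of the zero set of quadratic polynomials. Apply this to $\{(c,x,\psi(c,x)):x\in S_c\}$, and fix $c$. Add to the equations a basis of the polynomials of degree at most two in $(x,y)$ which vanish on the graph $y=\psi(c,x)$. The size is bounded independently of $c$.

For $(c,u)\in G$, the polynomial $\|x-u\|^2-d(u,S_c)^2-\sum_i(\sum_j\chi_{ij}y_j)^2$ vanishes on this graph. It is therefore a linear combination of the equations, which gives the multipliers. □

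Our goal is the following statement.

**Theorem 2.3.** *For each $\varepsilon'>0$ there is a certified set $G$ such that, for all $c$ and all $z\notin S_c$, the fibre $G_c$ contains a fraction at least $1-\varepsilon'$ of the ball $W(z)=B(z,d(z,S_c)/2)$.*

*Proof of Theorem 1.1 from Theorem 2.3.* Let $X$ be the set where the gap is positive. It does not meet $S$. If $u\notin S$ and $\|z-u\|<d(u,S)/3$, then $u\in W(z)$ and $W(z)$ has radius at most $2d(u,S)/3$. For $u\in B(u_0,\rho)$ these points $z$ lie in $B'=B(u_0,2\rho+d(u_0,S))$. Fubini's theorem gives
$$\operatorname{vol}(X\cap B(u_0,\rho))\le2^n\int_{B'\setminus S}\frac{\operatorname{vol}(X\cap W(z))}{\operatorname{vol}W(z)}\,dz\le2^n(2+1/\varepsilon)^n\varepsilon'\operatorname{vol}B(u_0,\rho).$$
It remains to take $\varepsilon'$ small. □

### 2.2. Definitions and notations

We refer to [1] for real closed fields. For a tuple $z$ in a real closed extension of a real closed field $K$, let $K\langle z\rangle$ be the real closure of $K(z)$. Its elements are the values at $z$ of the $K$-semi-algebraic functions. If $z$ is algebraically independent, these functions are smooth near $z$.

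Two tuples have the same *type* over $K$ if they belong to the same $K$-semi-algebraic sets. They then generate $K$-isomorphic fields. Two elements of different types are weakly separated by an element of $K$.

We write $a\lesssim b$ if $|a|\le C|b|$ for some integer $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $a\ll b$ if $C|a|\le|b|$ for every integer $C$. The same notations apply to vectors. The ring of *bounded* elements $b\lesssim1$ of $K$ is $B_K$. Such an element has a standard part $\bar b\in\mathbb R$, and these standard parts form a field $\bar K$. A non-zero element is *new* over $K$ if it is not $\asymp$ to any element of $K$.

A bounded tuple $z$ is *generic* over $K$ if $\bar z$ is algebraically independent over $\bar K$. A non-zero polynomial over $K$, divided by its largest coefficient, then has a non-zero standard part at $z$. Therefore:

- $K\langle z\rangle$ contains no new element;
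- the type of $z$ depends only on $\bar z$;
- every $K$-semi-algebraic set containing $z$ contains a ball of positive rational radius around $z$.

**Lemma 2.4.** *Let $b$ be a $K$-semi-algebraic function. There is an integer $C$, depending only on $b$ and the type of $z$, such that*
$$\eta\,|\partial_ib(z)|\le C|b(z)|$$
*whenever $\eta>0$ and all the points $z+te_i$, $|t|\le\eta$, have the type of $z$.*

*Proof.* We may assume $b(z)>0$. Put $\beta(t)=b(z+te_i)$. For each rational $s\neq0$, the sign of $(\beta^s)''$ is constant and is determined by the type. If one of the positive functions $\beta^s$ is concave, we get the bound with any $C\geq1/|s|$.

Otherwise $\mu=\beta'/\beta$ satisfies $s^2\mu^2+s\mu'>0$ for all rational $s\ne0$. So $1/\mu$ has infinitesimal derivative. Suppose $\eta|\mu(0)|\geq1$. Then $\gamma(t)=\beta(t/\mu(0))/\beta(0)$ satisfies $\gamma'/\gamma-1\ll1$ on $[-1,1]$, and its standard part at rational $t$ is $e^t$. Take a polynomial equation for $\gamma$ with largest coefficient $1$. Its standard part makes $e^t$ algebraic, which is false. So $C=1$ works. □

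It follows that a bounded, algebraically independent tuple $z$ is generic if and only if
$$\partial b/\partial z_i\lesssim b\quad\text{for all }b\in K\langle z\rangle\text{ and all }i.\tag{2.1}$$
Indeed, if $z$ is generic, the lemma applies to every infinitesimal $\eta$. Conversely, under (2.1), a polynomial over $B_K$ which is infinitesimal at $z$ has all its derivatives infinitesimal there. So its coefficients are infinitesimal.

The *elementary operations* on bounded elements are the ring operations, and the passage from the coefficients of a polynomial $\Pi$ to a bounded root $b$ with $\Pi'(b)\asymp1$. They include the inversion of units. We use the following consequence of Ostrowski's theorem, that there is no defect in residue characteristic zero [6].

**(O)** *If a real closed field $K$ is algebraic over a subfield $L$ and has no new element over $L$, then every element of $B_K$ is obtained from $B_L$ by elementary operations.*

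### 2.3. Domination by sums of squares

Let $R$ and $R'$ be real closed extensions of a real closed field $k$, with $\mathbb R\subset R'$. The ring $\mathcal A=R\otimes_kR'$ is a domain with a formally real field of fractions. A *point* is a homomorphism from $\mathcal A$ to a real closed field.

Let $\mathcal O$ be the subring generated by $B_R$ and $B_{R'}$. Torsion-free modules over a valuation ring are flat, so $\mathcal O=B_R\otimes_{B_k}B_{R'}$. The standard part extends to a homomorphism $\mathcal O\to\mathbb R$, with kernel $\mathfrak M$.

Write $f\preceq g$ if $g-f$ is a sum of squares in $\mathcal A$. For a tuple $g$ in $\mathcal A$, put $\|g\|^2=\sum g_i^2$ and
$$O_1(g)=\{f:\ f^2\preceq C\|g\|^2\text{ for some }C\},\qquad O_2(g)=\{f:\ \pm f\preceq C\|g\|^2\text{ for some }C\}.$$
Here $C$ is a positive rational. Replacing "some" by "all" defines $o_1(g)$ and $o_2(g)$.

**Lemma 2.5.** (i) *An element of $\mathcal O$ with positive standard part is a sum of squares in $\mathcal O$.*

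(ii) *The four sets above are $\mathcal O$-modules, and $\mathfrak MO_i\subset o_i$, $\ O_1O_1\subset O_2$, $\ O_1o_1\subset o_2$.*

(iii) *If $c\in\mathcal O\setminus\mathfrak M$, then $f\in O_1(cf)$.*

(iv) *If $fg\succeq0$, then $f\in O_1(f+g)$.*

*Proof.* Part (i) is essentially [16, Prop. 3.5]. Write the element as $\sum(\alpha_i+a_i)(\beta_i+b_i)$, with $\alpha_i,\beta_i$ rational and with $a_i\in B_R$, $b_i\in B_{R'}$ positive and small. It is then the sum of $\sum a_ib_i$, of a positive element of $B_R$ and of a positive element of $B_{R'}$.

Parts (ii) and (iii) follow from (i) and from $\pm2fg\preceq tf^2+t^{-1}g^2$. For (iv), expand $(f+g)^2$. □

If we stay inside $\mathcal O$, the same rules hold with all squares taken in $\mathcal O$.

## 3. Taylor formulas

In this section $K=k\langle a\rangle\subset R$, where $a=(a_1,\dots,a_l)$ is algebraically independent over $k$. Gradients are taken with respect to $a$.

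### 3.1. Scales and centres

A *wall* is a non-empty closed $k$-semi-algebraic subset of $l$-space of dimension less than $l$. A *scale* of $a$ is its distance to a wall. A ball around $a$ which meets no wall consists of points of the type of $a$. By Lemma 2.4,
$$\text{if }e\in K\text{ and }\nabla e\ne0,\text{ there is a scale }y\lesssim|e|/\|\nabla e\|.\tag{3.1}$$
We call $h\in K$ *Lipschitz* if $\nabla h$ is bounded. Every scale is Lipschitz. Put $K_0=k\langle a_1,\dots,a_{l-1}\rangle$. A *centre* is a Lipschitz element of $K_0$. For every $\vartheta\in K_0$, the number $|a_l-\vartheta|$ is at least some scale.

**Lemma 3.1.** *After a permutation of the coordinates, the following holds.*

(i) *For each scale $y$ there is a centre $\theta$ with $a_l-\theta\lesssim y$.*

(ii) *For each $\vartheta\in K_0$ there is a centre in the closed interval between $\vartheta$ and $a_l$.*

*Proof.* (i) We first allow the distinguished coordinate to depend on $y$, and use induction on $l$. Let $z$ be a point of a wall at distance $y$ from $a$. Its transcendence degree is less than $l$. By choosing a largest minor, we find a transcendence basis $z_J$ such that another coordinate is $z_i=\theta(z_J)$, with partial derivatives bounded by $1$.

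If the segment $[z_J,a_J]$ meets no wall of the $J$-space, then $\theta(a_J)$ is Lipschitz and $a_i-\theta(a_J)\lesssim y$. Otherwise $a_J$ has a scale at most $y$, and the induction applies. The scales are totally ordered and there are finitely many coordinates, so one coordinate works for all scales.

(ii) Assume that $\vartheta$ is not a centre. Choose a centre $\theta_1$ with $a_l-\theta_1\lesssim a_l-\vartheta$. By (3.1), applied in $K_0$ to $\vartheta-\theta_1$, there is a scale $y\in K_0$ with $y\ll a_l-\vartheta$. Choose a centre $\theta_2$ with $|a_l-\theta_2|\le Cy$. One of $\theta_2\pm Cy$ works. □

### 3.2. Estimates of the remainder

Fix a $k$-embedding $b\mapsto b'$ of $K$ into $R'$. For $b\in K$ define, in $\mathcal A$,
$$\delta b=b'-b,\qquad\mathcal Rb=\delta b-\nabla b\cdot\delta a.$$
When their argument is omitted, $O_i$ and $o_i$ refer to $\delta a$. If $b$ is bounded then $\delta b\in\mathfrak M$. We have
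$$\mathcal R(bc)=b\,\mathcal Rc+c\,\mathcal Rb+\delta b\,\delta c.\tag{3.2}$$

**Lemma 3.2.** *Let $b$ be obtained from a tuple $c$ in $B_K$ by one elementary operation. Then $\nabla b\lesssim\nabla c$ and $\delta b\in O_1(\delta c)$. Moreover $\mathcal Rb$ is an $\mathcal O$-linear combination of the $\mathcal Rc_j$ and of products of two of the elements $\delta b,\delta c_j$.*

*Proof.* This is clear for ring operations. Let $\Pi(b)=\sum c_jb^j=0$ with $\Pi'(b)\asymp1$. Applying $\nabla$ gives the first assertion. Applying $\delta$ gives $U\delta b=-\sum b'^j\delta c_j$, with $U\in\mathcal O$ and $\bar U=\overline{\Pi'(b)}\neq0$; now use Lemma 2.5(iii). Applying $\mathcal R$ and using (3.2) gives the last assertion. □

**Proposition 3.3.** *Assume that $k_0=\bar K$ is contained in $k$. Let $d\in R$ be positive, with $d\lesssim y$ for every scale $y$.*

(i) *For every Lipschitz $h\in K$, we have $\mathcal Rh\in o_1$ and $d\,\mathcal Rh\in o_2$.*

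(ii) *For every $b\in B_K$, we have $d\,\mathcal Rb\in o_1$ and $d^2\mathcal Rb\in o_2$.*

*Proof.* **Step 1: monomials.** For positive $y\in K$ with $d\lesssim y$, put
$$T_y=\{b\in B_K:\ y\nabla b\ll1,\ \ y\,\delta b\in o_1,\ \ yd\,\mathcal Rb\in o_2\},$$
$$P_y=\{b\in K,\ b>0:\ y\nabla b/b\lesssim1,\ \ y\,\delta b/b\in O_1,\ \ yd\,\mathcal Rb/b\in O_2\}.$$
Let $G_y$ be the set of positive elements of $K$ some root of which is a quotient of two elements of $P_y$. These sets increase when $y$ decreases. By Lemma 3.2, $T_y$ is stable under elementary operations. The set $P_y$ contains the positive units of $B_K$ lying in $T_y$, and every positive Lipschitz $h$ which satisfies (i) and $y\lesssim h$. In the computations below, the conditions on gradients are immediate.

The set $P_y$ is stable under roots. Let $b\in P_y$, $c=b^{1/j}$ and $\rho=c'/c$. Then
$$\delta b/b=(\rho-1)(1+\rho+\dots+\rho^{j-1}).$$
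Since $\rho$ is a square, Lemma 2.5(iv) gives $y\rho^i(\rho-1)\in O_1$ for $0\le i<j$. Next,
$$\mathcal Rb/b-j\,\mathcal Rc/c=\rho^j-1-j(\rho-1)$$
is an integer combination of the $\rho^i(\rho-1)^2$ with $0\le i\le j-2$. Its product with $yd$ is in $O_2$. So $c\in P_y$.

The set $P_y$ is stable under $(b_1,b_2)\mapsto\sqrt{b_1b_2}$. Put $\rho_i=\sqrt{b_i'/b_i}$. By the preceding computation, $y(\rho_i-1)$ and $y(\rho_i-1)^2$ are in $O_1$. The square of $y(\rho_1-1)(\rho_2-1)$ is thus a product of two elements of $O_1$, so this element is in $O_1$ too. We conclude by expanding $\rho_1\rho_2-1$ and using (3.2).

Hence $G_y$ is a divisible multiplicative group. Finally, let $s=b_+/b_-$ be infinitesimal, with $b_\pm\in P_y$. The identities
$$\delta s=s\,\frac{\delta b_+}{b_+}-s'\,\frac{\delta b_-}{b_-},\qquad\mathcal Rs=s\,\frac{\mathcal Rb_+}{b_+}-s\,\frac{\mathcal Rb_-}{b_-}-\delta s\,\frac{\delta b_-}{b_-}$$
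show that $s\in T_y$. Taking powers,
$$\text{every infinitesimal element of }G_y\text{ lies in }T_y.\tag{3.3}$$

The proposition is trivial for $l=0$. For $l\geq1$ we prove by induction (i) together with

(ii′) *every positive element of $K$ lies in $G_y$ for some scale $y$.*

Assertion (ii) follows from (ii′) and (3.3), applied to $|b-\bar b|$.

**Step 2: proof of (ii′).** For a centre $\theta$, put $y_\theta=|a_l-\theta|$. By induction $y_\theta$ satisfies (i). So each *monomial* $cy_\theta^s$, with $c\in K_0$ positive and $s\in\mathbb Q$, lies in $G_y$ for some scale $y$.

By a Nash germ we mean a germ at the origin of a Nash function defined over $k_0$. The values of Nash germs at an infinitesimal tuple are obtained from that tuple and $k_0$ by elementary operations [1, Chap. 8]. Conversely, since $\bar K=k_0$, these values are stable under elementary operations.

*Case A: some $y_\theta$ is new over $K_0$.* Then $y_\theta\lesssim a_l-\vartheta$ for all $\vartheta\in K_0$. By Lemma 3.1(i), $y_\theta\lesssim y$ for every scale $y$. Monomials with distinct exponents have distinct orders of magnitude. Apply (O) to $K_0(y_\theta^{\mathbb Q})$. We find that every positive element of $K$ is a monomial times a unit, the unit being a Nash germ evaluated at infinitesimal monomials. This gives (ii′).

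*Case B: no $y_\theta$ is new.* Since $\bar K=k_0$, each approximation $\theta$ of $a_l$ can be improved by an infinitesimal factor in $K_0$. By Lemma 3.1(i), for each $\vartheta\in K_0$ there is then a centre with $y_\theta\ll a_l-\vartheta$.

Given finitely many non-zero polynomials $\Pi$ over $K_0$, apply this to the real parts of their roots. We obtain a centre $\theta$ and a positive $\beta\in K_0$ such that $t=(a_l-\theta)/\beta$ is infinitesimal and $\Pi(a_l)/\Pi(\theta)\in1+tB_{K_0}[t]$. By (O), applied to $K_0(a_l)$, every non-zero element of $K$ has the form
$$c_0\,\psi(t,c),\qquad t=(a_l-\theta)/\beta\ll1.\tag{3.4}$$
Here $c_0\in K_0$, $c$ is an infinitesimal tuple in $K_0$, and $\psi$ is a Nash germ with $\psi(0)\ne0$. This again gives (ii′).

**Step 3: proof of (i).** It suffices to write
$$h=h_0+y_\theta b,\qquad h_0\in K_0,\quad b\in T_{y_\theta},\tag{3.5}$$
for some centre $\theta$. Indeed $y_\theta b$ is then Lipschitz, and it satisfies (i) by (3.2). So $h_0$ is Lipschitz and the induction applies to it.

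Write $h=H(a_l)$, where $H$ is $K_0$-semi-algebraic and has bounded derivative on an interval, defined over $K_0$, which contains $a_l$.

In Case A, take for $h_0$ the value or the limit of $H$ at a point of $K_0$ lying in the closure of this interval, between $\theta$ and $a_l$. Then $b$ is bounded, and $B_K\subset T_{y_\theta}$ by Step 2.

In Case B, write $h$ as in (3.4). Replacing $\theta$ by a closer centre and decreasing $\beta$, we may assume that $H$ has bounded derivative on $[\theta-\beta,\theta+\beta]$ and is given there by (3.4). Expand $\psi(T,C)=\sum_j\psi_j(C)T^j$. Rings of Nash germs are Noetherian and local. By Krull's theorem, $\psi-\psi_0$ lies in the ideal generated by $\psi_1,\dots,\psi_M$ for some $M$.

Put $\mu=\max_{1\le j\le M}|\psi_j(c)|$. If $\mu=0$, then $h\in K_0$. Otherwise $(\psi(T,c)-\psi_0(c))/\mu$ is a Nash germ in $T$ and infinitesimal elements of $K_0$, and one of its Taylor coefficients in $T$ is $\pm1$. So its standard part is non-zero at some small rational $T$. The bound on $H'$ then gives $c_0\mu\lesssim\beta$. After enlarging the tuple $c$, we get
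$$h=h_1+\beta\Psi(t,c),\qquad h_1\in K_0,$$
with $\Psi$ a Nash germ.

Choose a scale $y\le y_\theta$ such that $t,c$ lie in $T_y$ and $\beta\in G_y$. Choose a centre $\theta_1$ with $y_{\theta_1}\lesssim y$. By (3.3), $s=(a_l-\theta_1)/\beta$ lies in $T_{y_{\theta_1}}$. We have $t-s\in K_0$ and
$$h=\big[h_1+\beta\Psi(t-s,c)\big]+(a_l-\theta_1)\,\frac{\Psi(t,c)-\Psi(t-s,c)}s.$$
The last quotient is a Nash germ evaluated at $(t,s,c)$. So it lies in $T_{y_{\theta_1}}$, and (3.5) holds. □

**Corollary 3.4.** *Assume that $\bar K\subset k$ and $d\ll y$ for every scale $y$. If a tuple $a^*$ in $R'$ does not have the type of $a$ over $k$, then $d\in o_1(a^*-a)$.*

*Proof.* Order the coordinates as in Lemma 3.1. By induction we may assume that the first $l-1$ coordinates have the same type. This embeds $K_0$ in $R'$. By Lemma 3.1(ii), some centre separates the last coordinates, say $a_l>\theta$ and $a_l^*\le\theta'$. By Proposition 3.3(i) for $K_0$,
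$$(a_l-\theta)+(\theta'-a_l^*)=\delta\theta-(a_l^*-a_l)\in O_1(a^*-a).$$
Lemma 2.5(iv) gives $a_l-\theta\in O_1(a^*-a)$, and $d\ll a_l-\theta$. □

### 3.3. Lifting a sum of squares

We no longer assume $\bar K\subset k$. The *diagonal* $\Delta$ is the quotient $R\otimes_KR'$ of $\mathcal A$. We write $F|_\Delta$, $\mathcal O_\Delta$ and $\mathfrak M_\Delta$ for images in it. The kernel of $\mathcal O\to\mathcal O_\Delta$ is generated by the $\delta b$ with $b\in B_K$. For a positive $d\in R$, put
$$\mathcal Q=\sum_{i,j}\mathcal O\,\delta a_i\delta a_j+o_2,\qquad\mathcal E=d^2\mathcal O+\sum_id\,\mathcal O\,\delta a_i+\mathcal Q.$$

**Lemma 3.5.** *Assume that $d\,\mathcal Rb\in o_1$ and $d^2\mathcal Rb\in\mathcal Q$ for all $b\in B_K$. Let $\partial_i$ be commuting derivations of $R$ extending $\partial/\partial a_i$, with $d\,\partial_ib\lesssim b$ for all $b\in R$. Extend them $R'$-linearly to $\mathcal A$. Let $F\in\mathcal E$ satisfy:*

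- *$F|_\Delta$ is a sum of squares of elements of $d\,\mathfrak M_\Delta$;*
- *$\partial_iF|_\Delta=0$ for all $i$;*
- *at some point of $\Delta$, the eigenvalues of $(\partial_i\partial_jF)$ exceed a positive rational.*

*Then $F\succeq\alpha\|\delta a\|^2$ for some positive rational $\alpha$. For $d=1$, the same statement holds with all squares taken in $\mathcal O$.*

*Proof.* Let $E\in o_2$. For each rational $t>0$, both $t\|\delta a\|^2\pm E$ are sums of squares. Their sum vanishes on $\Delta$, so every term does. Hence $E$ and $\partial_iE$ vanish on $\Delta$, and the matrices $2t\,\mathrm{Id}\pm(\partial_i\partial_jE)$ are positive semidefinite at its points. So $\partial_i\partial_jE$ is infinitesimal there.

Choose $g_s\in\mathfrak M$ with $F=\sum(dg_s)^2$ on $\Delta$, where $dg_s$ is the product of $d$ and $g_s$. Put
$$\tilde g_s=dg_s+\sum_i\partial_i(dg_s)\,\delta a_i,\qquad G=F-\sum_s\tilde g_s^2.$$
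Since $\partial_i(dg_s)\in\mathcal O$, we have $G\in\mathcal E$. On $\Delta$ we have $\partial_i\tilde g_s=0$ and $\partial_i\partial_j(\tilde g_s^2)\in\mathfrak M_\Delta$. Thus $G$ and $\partial_iG$ vanish on $\Delta$, and there the Hessians of $F$ and $G$ differ by an infinitesimal.

Write $G=d^2G_0+\sum d\,G_i\,\delta a_i+Q$, with $G_0,G_i\in\mathcal O$ and $Q\in\mathcal Q$. As $G_0|_\Delta=0$, the element $G_0$ is an $\mathcal O$-combination of elements $\delta b$ with $b\in B_K$. Since $d^2\delta b=d\,(d\nabla b)\cdot\delta a+d^2\mathcal Rb$, we may assume $G_0=0$.

Then $\partial_iG|_\Delta=0$ gives $G_i|_\Delta=0$. In the same way $d\,G_i\in\sum\mathcal O\,\delta a_j+o_1$. Therefore
$$G\in\sum G_{ij}\,\delta a_i\delta a_j+o_2,$$
with $G_{ij}=G_{ji}\in\mathcal O$. The Hessian condition shows that $(\bar G_{ij})$ is positive definite. We conclude by Lemma 2.5. □

**Proposition 3.6.** *Let $R=k\langle z\rangle$, with $z$ generic over $k$. Let $\phi\in R$ have a positive semidefinite Hessian with respect to $z$, and let $\ell$ be an affine function with coefficients in $R'$. If $F=\phi-\ell(z)$ lies in $\mathcal O$ and is non-negative at every point, then $F$ is a sum of squares in $\mathcal O$.*

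*Proof.* By (2.1), derivation with respect to $z$ preserves $\mathcal O$. At a point we may move $z$ by any infinitesimal. Taylor's formula therefore gives:
$$\text{if }G\in\mathcal O\text{ is non-negative at every point and }\bar G=0,\text{ then }\overline{\nabla_zG}=0.\tag{3.6}$$

We use induction on the length of $z$, the empty case being clear. Choose $\mu\geq0$ in $k$ with $\mu\asymp\nabla_z^2\phi$. Subtract from $\phi$ and $\ell$ the affine tangent of $\phi$ at a rational point near $z$. Then $\phi\lesssim\mu$. Let $\nu\in R'$ be the largest absolute value of a coefficient of $\ell$. Both $\mu$ and $\nu$ are bounded, and we may assume that they are not both zero.

If $\mu\ll\nu$, then $F/\nu\in\mathcal O$, and its value and gradient cannot both be infinitesimal. By (3.6) its standard part is positive, and we are done.

Otherwise divide by $\mu$. We may assume $\bar F=0$, so that $\overline{\nabla_zF}=0$. A diagonal entry of the Hessian, say $\phi_{11}$, is $\asymp1$. Put $a=\partial\phi/\partial z_1$. By (2.1), $(a,z_2,z_3,\dots)$ is generic. The coefficient $a'$ of $z_1$ in $\ell$ has the same standard part as $a$, hence the same type. This embeds $K=k\langle a\rangle$ in $R'$.

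On $\Delta$ we have $F=(\phi-az_1)-(\ell-a'z_1)$. At fixed $a$, the Hessian of $\phi-az_1$ in $(z_2,z_3,\dots)$ is a Schur complement of the Hessian of $\phi$. So it is positive semidefinite. By induction $F|_\Delta$ is a sum of squares in $\mathcal O_\Delta$. As $\bar F=0$, they are squares of elements of $\mathfrak M_\Delta$.

For $\partial=\phi_{11}^{-1}\partial/\partial z_1$, we have $\partial F=-\delta a/\phi_{11}$ and $\partial^2F|_\Delta=1/\phi_{11}$. To apply Lemma 3.5 with $d=1$, it remains to check that $\mathcal Rb\in o_1\cap\mathcal Q$ for all $b\in B_K$.

This holds on $B_k$ and for $b=a$. It passes through an elementary operation by Lemma 3.2. Indeed, we first get $\delta b\in O_1$, so the products of differences lie in $\mathfrak MO_1$ and $\mathcal Rb\in o_1$. Then all these differences lie in $\mathcal O\,\delta a+o_1$, so their products lie in $\mathcal Q$. We conclude by (O). □

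## 4. Exactness of the dual bound

### 4.1. Reduction to one point

Suppose that Theorem 2.3 is false. For each certified set $G$, choose $(c_G,z_G)$ for which the conclusion fails. The certified sets are directed by inclusion. Take an ultrafilter on them containing all the sets $\{G':G'\supset G\}$. In the corresponding ultrapower of $\mathbb R$, let $(c,u_0)$ be the class of $(c_G,z_G)$. Put $S=S_c$ and $r=d(u_0,S)>0$.

By adjoining standard parts countably many times, we find a countable real closed field $k_0\subset\mathbb R$ such that $L=k_0\langle c,u_0\rangle$ satisfies $\bar L=k_0$. Almost every real $\omega\in B(0,1/2)$ is algebraically independent over $k_0$, hence generic over $L$. Fix such an $\omega$, and put
$$u=u_0+r\omega,\qquad d=d(u,S)\asymp r,\qquad k=k_0\langle c\rangle,\qquad R=k\langle u\rangle.$$

**Proposition 4.1.** *For every real closed field $R'\supset\mathbb R\langle c\rangle$ and every point $x$ of $S$ with coordinates in $R'$, the element*
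$$F=\|x-u\|^2-d^2$$
*is a sum of squares in $R\otimes_kR'$.*

*Proof of Theorem 2.3 from Proposition 4.1.* Take $R'=\mathbb R\langle c,x\rangle$. An identity in the tensor product follows from finitely many relations in the two factors. So the identity of Definition 2.1 holds for $(c,u)$ in a $k_0$-semi-algebraic set and $(c,x)$ in a semi-algebraic set, each containing the given point.

By compactness of the space of types of $x$, finitely many of the latter sets cover $S$. They also cover the fibres over a semi-algebraic set of parameters containing $c$. Intersecting the former sets and using indicator functions in $x$, we obtain a certified set containing $(c,u)$. As $\omega$ is generic over $L$, its fibre contains $u_0+rU_\omega$ for some real open ball $U_\omega\ni\omega$.

Finitely many $U_\omega$ cover more than a fraction $1-\varepsilon'$ of $B(0,1/2)$. Let $G$ be the union of the corresponding certified sets. By Łoś's theorem, the same inclusions hold at $(c_{G'},z_{G'})$ for some $G'\supset G$. This contradicts the choice of that pair. □

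The rest of the section proves Proposition 4.1.

### 4.2. Splitting of the space

Each $k$-semi-algebraic set containing $u$ contains $B(u,\eta d)$ for some rational $\eta>0$. By Lemma 2.4,
$$d\,\nabla_ub\lesssim b\quad\text{for all }b\in R.\tag{4.1}$$
The nearest point $p$ of $S$ to $u$ is unique and depends smoothly on $u$. Put $v=u-p$. The Jacobian $M=\partial p/\partial u$ is the Hessian of the convex function $(\|u\|^2-d^2)/2$. It is positive semidefinite, it is bounded by (4.1), and $Mv=0$. Moreover
$$F=\|x-p\|^2-2\langle v,x-p\rangle,\qquad\nabla_uF=2(p-x).\tag{4.2}$$

Among the points $P_0\in L^n$ with $P_0-u_0\lesssim r$, choose one of least transcendence degree over $k$. This degree is less than $n$, since a boundary point of $S$ is a candidate. After an orthogonal change of coordinates defined over $k_0$, the coordinates split into two groups $I$ and $J\ne\emptyset$ such that
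$$P_0=(a_0,h(a_0)),\qquad\nabla h(a_0)\ll1.$$
Here $a_0$ is algebraically independent and $h$ is $k$-semi-algebraic.

Every scale $y$ of $a_0$ satisfies $r\ll y$. Otherwise, remove the corresponding wall from an open set where $h$ is smooth with $\|\nabla h\|\le1$. Move $a_0$ along a segment to a nearest boundary point of what remains. Then $P_0$ moves by $\lesssim r$ to the frontier of the graph of $h$. This frontier has smaller dimension, which contradicts minimality.

Thus all $a^*$ with $a^*-a_0\lesssim r$ have the type of $a_0$. By Lemma 2.4, passing from $a_0$ to $a^*$ multiplies each element of $k\langle a_0\rangle$ by a factor infinitely close to $1$. This applies to $a=p_I$. Put
$$K=k\langle a\rangle,\qquad h=h(a),\qquad\pi=p_J-h,\qquad w=u_J-h.$$
Then $\bar K=k_0$, we have $d\ll y$ for all scales $y$ of $a$, and $\pi\lesssim d$. Also $\overline{w/r}\in\omega_J+k_0^J$. Number the coordinates in $J$ from $1$, and assume $w_1>0$. There are two possibilities:

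- $d\asymp e$ for some positive $e\in K$, and $w/e$ is generic over $K$;
- $d\asymp w_1$ is new over $K$, and $(w_j/w_1)_{j\ne1}$ is generic over $K$.

In the second case, the non-zero homogeneous parts of a polynomial over $K$ have distinct orders of magnitude at $w$. So the type of $w$ is determined by the type of $w_1$ and by $\overline{w/w_1}$.

In both cases $R=k\langle a,w\rangle$, and moving $a$ by $\lesssim d$ does not change the type of $(a,w)$. Let $D_i=\partial/\partial a_i$ at fixed $w$. Lemma 2.4 gives $d\,D_ib\ll b$ for all $b\in R$. Since $u$ and $p$ differ from $(a,h)$ by $\lesssim d$, we get $\overline{D_iu}=\overline{D_ip}=e_i$. Hence
$$\bar Me_i=e_i\quad(i\in I),\qquad v_I\ll d,\tag{4.3}$$
the last relation coming from $Mv=0$.

### 4.3. First order analysis

If $x_I$ does not have the type of $a$, Corollary 3.4 gives $d\in o_1(x-p)$. Then $F\succeq0$ by (4.2).

So assume that $a\mapsto x_I$ embeds $K$ in $R'$. Put $\xi=x_J-h'$ and $\lambda=\|\xi\|\in R'$. Then
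$$x-p=(\delta a,\ \delta h+\xi-\pi).\tag{4.4}$$
By Proposition 3.3, $\delta h\in o_1(\delta a)$. With (4.2) and (4.3), this gives real numbers $\beta,\gamma$ such that
$$F\in\|\delta a\|^2+\lambda^2+\beta\lambda d+\gamma d^2+o_2(\delta a,\lambda,d).\tag{4.5}$$
Any $e\in K$ with $e\lesssim d$ has infinitesimal gradient by (3.1), so $\delta e\in o_1(\delta a)$.

We claim that one of the following holds:

(a) $d$ is new over $K$, and $\lambda$ has the type of $d$;

(b) $\lambda\lesssim e'$ and $e\lesssim d$ for some $e\in K$;

(c) $d\in o_1(\delta a,\lambda)$.

Suppose that (a) and (b) fail. Then there is $e\in K$ with $d\le e$ and $e'\le\lambda$, such that $d\ll e$ or $e'\ll\lambda$. If $d\ll e$, we may assume $e$ Lipschitz, replacing it otherwise by a smaller scale through (3.1). Then $e=e'-\delta e\in O_1(\delta a,\lambda)$, and (c) holds. If $d\asymp e$ and $e'\ll\lambda$, the same identity gives (c).

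In case (c), formula (4.5) shows that $F\succeq0$.

In case (b), $\lambda\in\tau d+o_1(\delta a,d)$ for some real $\tau\geq0$. So $F\succeq0$ if $\tau^2+\beta\tau+\gamma>0$.

In case (a), every real $\tau\geq0$ is the standard part of $\lambda/d$ at some point of $\Delta$. If $\tau^2+\beta\tau+\gamma>0$ for all these $\tau$, then $F\succeq0$, because $\lambda d$ is a square.

We may therefore assume that (a) or (b) holds, and that $F\ll d^2$ at some point of $\Delta$. For fixed $x$, the function $F$ is non-negative and has bounded Hessian on $B(u,\eta d)$ for each infinitesimal $\eta$. By (4.2) we conclude that
$$\xi-\pi\ll d\quad\text{at some point of }\Delta.\tag{4.6}$$

### 4.4. Second order analysis

First suppose that (b) holds. We check all the hypotheses of Lemma 3.5 except the one on $F|_\Delta$.

The assumption on remainders is Proposition 3.3(ii). The coordinates of $\xi$ lie in $(e+\delta e)\mathcal O$. So (4.2), (4.4) and Proposition 3.3(i) give $F\in\mathcal E$.

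By (4.3), the rows of $\bar M$ indexed by $I$ are independent. As $\bar M$ is positive semidefinite, the block $M_{II}$ has a bounded inverse. So $(p_I,u_J)$ is a system of coordinates on $R$, whose derivations are bounded combinations of the $\partial/\partial u_j$. Let $\partial_i=\partial/\partial p_i$ in these coordinates, for $i\in I$. These derivations satisfy the required bound by (4.1). By (4.2),
$$\partial_iF=-2\langle\partial_iu_I,\delta a\rangle.$$
This vanishes on $\Delta$, where the Hessian is $2M_{II}^{-1}$. Since $M$ is bounded, Lemma 3.5 gives:
$$\text{if }F|_\Delta\text{ is a sum of squares of elements of }d\,\mathfrak M_\Delta,\text{ then }F\succeq\alpha\|\delta a\|^2.\tag{4.7}$$

On the diagonal we find a distance problem for the slice $S_a=\{\zeta:(a,h+\zeta)\in S\}$, which is defined over $K$. We have $\xi\in S_a$, the nearest point of $S_a$ to $w$ is $\pi$, and
$$F|_\Delta=\|\xi-\pi\|^2-2\langle v_J,\xi-\pi\rangle=\max_{\zeta\in S_a}\big(2\langle w,\zeta\rangle-\|\zeta\|^2\big)-2\langle w,\xi\rangle+\|\xi\|^2.\tag{4.8}$$

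**Case 1: $d\asymp e$ for some positive $e\in K$.** Then (b) holds, and $F|_\Delta\in e^2\mathfrak M_\Delta$ by (4.6). The maximum in (4.8) is convex in $w$, and $w/e$ is generic over $K$. Apply Proposition 3.6 over $K$ to $F|_\Delta/e^2$, and then (4.7).

**Case 2: $d$ is new and $\pi\asymp d$.** Choose $j\in J$ with $\pi_j\asymp d$. By (4.6), $\xi_j$ and $\pi_j$ have the same type over $K$. So the embedding extends to $\tilde K=k\langle a,p_j\rangle$, with $p_j\mapsto x_j$. We move the index $j$ from $J$ to $I$, and check that the proofs of (4.7) and of Case 1 still apply.

- Since $\pi_j$ is new, the field of standard parts of $\tilde K$ is $k_0$.
- The element $e=|\pi_j|$ is Lipschitz in $\tilde K$, and so is $h$. By (4.6), $\lambda\asymp e'$ and $\overline{\xi/e'}=\overline{\pi/e}$.
- Moving $(a,p_j)$ by at most $e/2$ does not change its type. So $d\lesssim y$ for all its scales, and Proposition 3.3 applies to $\tilde K$.
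- Let $D=\partial/\partial\pi_j$ at fixed $a$ and fixed $w/w_1$. Multiplying $\pi_j$ by a factor in $[1/2,3/2]$ preserves the type of this system of coordinates. By Lemma 2.4, $Du$ is bounded. Since $Da=0$ and $Dp_j=1$, row $j$ of $\bar M$ is independent of the former rows indexed by $I$.

Thus (4.7) holds over $\tilde K$. By (4.1) and (2.1), the remaining coordinates of $w/e$ are generic over $\tilde K$. We conclude as in Case 1.

**Case 3: $d$ is new and $\pi\ll d$.** Consider the ray $\pi+tv_J$, $t\geq0$, which passes through $w$ at $t=1$. The point $\pi$ is a nearest point of $S_a$ along an initial closed interval of this ray. This interval extends beyond $w$, because the nearest point map is smooth near $w$.

If the interval is the whole ray, put $\kappa=0$. Otherwise its endpoint $w^*$ does not have the type of $w$, although $\overline{w^*/w_1^*}=\overline{w/w_1}$. So there is $e_+\in K$ with $w_1\ll e_+\le w_1^*$, and we put $\kappa=2/e_+$. In both cases $\kappa\in K$ and $\kappa d\ll1$.

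Put $z=\kappa\pi+\sigma v_J$, where $\sigma\asymp1/d$ is chosen so that $z_1=1$. Then $\bar z=\overline{w/w_1}$, so $(z_j)_{j\ne1}$ is generic over $K$. The point $\pi$ attains the supremum which defines the convex function
$$\phi(z)=\sup_{\zeta\in S_a}\big(2\langle z,\zeta\rangle-\kappa\|\zeta\|^2\big).$$
It is the only maximizer. For $\kappa>0$, this is because $z/\kappa$ lies strictly before $w^*$ on the ray. For $\kappa=0$, it is because the homogeneous function $\phi$ is finite and differentiable near the generic direction $z$. Thus $\pi$ has coordinates in $K\langle z\rangle$. So $\pi\asymp e_1$ for some $e_1\in K$, possibly zero, and $e_1\ll d$.

In $K\langle z\rangle\otimes_KR'$, put
$$F_+=\phi(z)-2\langle z,\xi\rangle+\kappa\|\xi\|^2=\kappa\|\xi-\pi\|^2-2\langle z-\kappa\pi,\xi-\pi\rangle.$$
This element is non-negative at every point, and
$$F|_\Delta=(1-\kappa/\sigma)\|\xi-\pi\|^2+\sigma^{-1}F_+.\tag{4.9}$$

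Suppose that (b) holds. Choose $e\geq0$ in $K$ with $\lambda\lesssim e'$ and $\pi\lesssim e\ll d$. If $e=0$, then $F|_\Delta=0$. Otherwise Proposition 3.6 applies to $F_+/e$. As $e/\sigma\ll d^2$, formula (4.9) writes $F|_\Delta$ as a sum of squares of elements of $d\,\mathfrak M_\Delta$. So (4.7) gives $F\succeq\alpha\|\delta a\|^2$.

Finally suppose that (a) holds. Let $\xi_0\in K^J$ be a point of $S_a$ of least norm. Then $\xi_0\ll d$, and so $\xi_0'\ll\lambda$. The point $x_0=(a',h'+\xi_0')$ satisfies (b). By what we have just proved, $F_0=\|x_0-u\|^2-d^2$ satisfies $F_0\succeq\alpha\|\delta a\|^2$. Moreover
$$F-F_0=\langle\xi-\xi_0',\ \xi+\xi_0'+2\delta h-2w\rangle\in\lambda^2(1+\mathfrak M)+\lambda d(\beta_0+\mathfrak M)+\lambda\,o_1(\delta a),$$
where $\beta_0=-2\langle\overline{\xi/\lambda},\overline{w/d}\rangle$.

Now $\phi(z)\lesssim e_1$, $e_1'\ll\lambda$ and $\kappa'\lambda\ll1$. So the value and gradient of $F_+/\lambda$ have the same standard parts as those of the non-zero affine function $-2\langle z,\overline{\xi/\lambda}\rangle$ of $(z_j)_{j\ne1}$. By (3.6) the standard part of $F_+/\lambda$ is positive, which means that $\beta_0>0$. Lemma 2.5 gives $F\succeq0$.

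This proves Proposition 4.1, and with it Theorems 2.3 and 1.1. □

## 5. Consequences and examples

### 5.1. Nearest points and exclusion

*Proof of Corollary 1.2.* (i) The set where the gap vanishes is semi-algebraic. So almost all its points are interior points at which $d(\cdot,S)^2$ is differentiable. At such a point $\nabla m(u)=2(u-p)$, where $p$ is the nearest point.

(ii) For $0<t<1$ and all $x$,
$$\|x-u\|^2\geq(1-t)\|x-u'\|^2-(t^{-1}-1)\|u-u'\|^2.$$
Hence $m(u)\geq(1-t)m(u')-(t^{-1}-1)\|u-u'\|^2$. Optimizing in $t$ shows that $\sqrt m$ is $1$-Lipschitz. For $u\notin S$, take a point $u'\in B(u,\varepsilon d(u,S))$ where the gap vanishes. □

### 5.2. A convex cone

*Proof of Proposition 1.3(i).* A spectrahedral shadow is a projection of the solution set of a linear matrix inequality. This class is stable under closure, affine sections, conic hulls and polarity (see [16, Sect. 1]). By [15], the closed convex cone $S\subset\mathbb R^{28}$ of non-negative ternary sextics is not a spectrahedral shadow.

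Take any quadratic description of $S$. The pairs $(u,\tau)$ for which $\|x\|^2-2\langle u,x\rangle+\tau+\sum\lambda_if_i$ is non-negative for some multipliers form a spectrahedral shadow. Its closure is $\{\tau\geq\|u\|^2-m(u)\}$. So $\{u:m(u)\geq\|u\|^2\}$ is a spectrahedral shadow, and it is contained in the polar cone $S^\circ$.

If the gap vanished near the origin, the conic hull of this set would be $S^\circ$. Then $S$ would be a spectrahedral shadow, which is false. The set where the gap is positive is open because $m$ is continuous. □

### 5.3. The cusp

*Proof of Proposition 1.3(ii).* Parametrize $S$ by $x=(t^2,t^3)$. Then
$$\|x-u\|^2-\|u\|^2=t^2(t^4+t^2-2u_2t-2u_1).$$
So the origin is a nearest point whenever $u_2^2+2u_1\le0$. This region has density $1/2$ at the origin.

Suppose that the gap vanishes at such a point $u$. The sums of squares of a finite-dimensional space of functions form a closed cone. Hence the function above is a sum of squares of polynomials in $(t^2,t^3)$. They all vanish at $t=0$, so the sum is divisible by $t^4$. This forces $u=0$. □

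## 6. Conclusion

For every closed semi-algebraic set, a single quadratic description gives the exact distance and the nearest point on an arbitrarily large prescribed fraction of every ball centred on the set. Its size is bounded independently of the singularities and of the conditioning of the equations. The description is obtained by a compactness argument. To use it numerically, for instance with the interior point method of [7], one would need an explicit construction and a usable estimate of $N(n,q,\varepsilon)$. We have not obtained these.
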